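# A SHORT PROOF OF THE JOINT OUTPUT ENVELOPE FOR QUANTIZED ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantizing attention keys multiplies the attention weights by bounded factors and shifts the output. Anonymous (2027) determined the largest shift of one output coordinate when the factors lie in $[1,\kappa]$ and the centered values obey given range and variance bounds. We give a shorter proof of the full theorem. Two lines lie above one parabola on the range of the values, and the expectation of a weighted sum of these two inequalities is the sharp bound. The same calculation covers all three regimes. It needs no reduction to extreme multipliers, no Cauchy–Schwarz inequality, and no optimization step. It also shows that the maximizing law is unique whenever the maximum is positive.

## 1 INTRODUCTION

Suppose an attention head computes its weights from quantized keys. Every weight is then off by an unknown factor, and the weighted average of the values moves. To decide whether the result is usable, a system needs a bound on this movement that it can evaluate from a few stored numbers.

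The main theorem of Anonymous (2027, Theorem 2) gives the best bound available from the range, mean, and variance of one value coordinate. It has three regimes: the worst case reaches the upper end of the range, reaches the lower end, or is limited by the variance alone. The original proof replaces the multipliers by an event, bounds the contribution of that event in three ways, and maximizes a piecewise function of its probability. This raises a question: can the bound be verified directly, in all regimes at once?

It can, if the worst case is described by the positions of its two atoms instead of their masses. Our contributions are:

- **A direct proof.** One pointwise inequality gives the upper bound in every regime. The proof of the theorem, including attainment and degenerate cases, invokes no outside result (Section 3).
- **The equality case.** The slack in that inequality is explicit. It identifies the unique maximizer outside the degenerate cases (Section 4).

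**Related work.** The theorem and its two-point maximizers are due to Anonymous (2027). For a fixed law of the values, the largest reweighted mean is an expectile (DeRobertis & Hartigan, 1981; Bellini et al., 2014); Bücker (2026) reviews this connection. Jakobsons & Vanduffel (2015) give the variance-only bound. Bounding an expectation by a quadratic that is exact on the extremal atoms is a classical method, used for truncated means by Scarf (1958) and Bowers (1969). The closest result of this kind is the three-case stop-loss bound for known range, mean, and variance (De Vylder & Goovaerts, 1982; see Hürlimann, 2008, Chapter II). Multiplying bound constraints to control a product is the device of McCormick (1976), and our first line is the variance inequality of Bhatia & Davis (2000). We borrow these ideas. Our contribution is a single explicit inequality that applies to the reweighted mean itself in all three regimes.

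## 2 PROBLEM SETUP AND INFORMATION CLASS

Let $p$ be the attention weights computed from quantized keys. If each score is wrong by at most $\Delta$, the true weights have the form

$$\pi_i=\frac{p_ix_i}{\sum_jp_jx_j},\qquad 1\le x_i\le\kappa=e^{2\Delta}.$$

Fix one value coordinate, with entries $z_i$. Draw an index $I$ from $p$, and set $X=x_I$ and $Y=z_I-\sum_jp_jz_j$. Then $\mathbb EY=0$, and the output shift is

$$\sum_i(\pi_i-p_i)z_i=\frac{\mathbb E[XY]}{\mathbb EX}.$$

**Admissible laws.** Given $a,b,v\ge0$ and $\kappa\ge1$, call a joint law of $(X,Y)$ *admissible* if

$$\mathbb EY=0,\qquad -a\le Y\le b,\qquad \mathbb EY^2\le v,\qquad 1\le X\le\kappa. \tag{1}$$

The constant pair $(1,0)$ is always admissible. We write $\operatorname{clip}(s,J)$ for the point of a closed interval $J$ nearest to $s$.

## 3 THE EXACT ENVELOPE FROM ONE PARABOLA

**Theorem 1** (Joint scalar output envelope; Anonymous, 2027). *Let $a,b,v\ge0$ and $\kappa\ge1$. The maximum of $\mathbb E[XY]/\mathbb EX$ over admissible laws is zero if $abv(\kappa-1)=0$. Otherwise, with*

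$$w=\min\{v,ab\},\qquad \widehat t=\operatorname{clip}\left(\frac1{\kappa+1},\left[\frac{w}{b^2+w},\frac{a^2}{a^2+w}\right]\right), \tag{2}$$

*the maximum is*

$$B_+(a,b,v;\kappa)=\frac{(\kappa-1)\sqrt{w\,\widehat t\,(1-\widehat t)}}{1+(\kappa-1)\widehat t}, \tag{3}$$

*and the maximum of $|\mathbb E[XY]|/\mathbb EX$ is $\max\{B_+(a,b,v;\kappa),B_+(b,a,v;\kappa)\}$. The extreme shift in each direction is attained by a two-point law with $\mathbb EY^2=w$.*

The original statement concerns finite laws. We allow arbitrary laws in the upper bound and attain it with two points, so both versions follow.

*Proof.* Expanding $\mathbb E[(b-Y)(Y+a)]\ge0$ gives $\mathbb EY^2\le ab$, so $\mathbb EY^2\le w$. If $w=0$ then $Y=0$ almost surely, and if $\kappa=1$ then $\mathbb E[XY]=\mathbb EY=0$. Assume now that $w>0$ and $\kappa>1$. Since $w/a\le b$, we may define

$$u=\operatorname{clip}\big(\sqrt{\kappa w},\,[w/a,\,b]\big),\qquad \ell=w/u,\qquad c=\min\{u,\kappa\ell\}. \tag{4}$$

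Then $0<u\le b$ and $0<\ell\le a$. Comparing $u$ with $\kappa\ell$ is the same as comparing $u$ with $\sqrt{\kappa w}$, so by the definition of clip,

$$u<\kappa\ell\ \Longrightarrow\ u=b,\qquad\qquad u>\kappa\ell\ \Longrightarrow\ \ell=a. \tag{5}$$

**Upper bound.** The parabola $h(y)=(u-y)(y+\ell)/(u+\ell)$ lies below its tangents at its two roots:

$$(u-y)-h(y)=\frac{(u-y)^2}{u+\ell}\ge0,\qquad (y+\ell)-h(y)=\frac{(y+\ell)^2}{u+\ell}\ge0. \tag{6}$$

Hence, for $-a\le y\le b$,

$$\kappa\ell\,(u-y)\ \ge\ c\,(u-y)\ \ge\ c\,h(y),\qquad\quad u\,(y+\ell)\ \ge\ c\,(y+\ell)\ \ge\ c\,h(y). \tag{7}$$

The first step of each chain holds by (5): either $\kappa\ell=c$ or $u=b\ge y$, and either $u=c$ or $-\ell=-a\le y$.

Put $y=Y$, multiply the two chains by $X-1\ge0$ and $\kappa-X\ge0$ respectively, and add:

$$\kappa\ell\,(X-1)(u-Y)+u\,(\kappa-X)(Y+\ell)\ \ge\ (\kappa-1)\,c\,h(Y). \tag{8}$$

Take expectations, using $\mathbb EY=0$ and $u\ell=w$. The two terms on the left have means $\kappa w(\mathbb EX-1)-\kappa\ell\,\mathbb E[XY]$ and $w(\kappa-\mathbb EX)-u\,\mathbb E[XY]$. On the right, $\mathbb Eh(Y)=(w-\mathbb EY^2)/(u+\ell)\ge0$. Therefore $(\kappa-1)w\,\mathbb EX-(u+\kappa\ell)\,\mathbb E[XY]\ge0$, that is,

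$$\frac{\mathbb E[XY]}{\mathbb EX}\ \le\ B:=\frac{(\kappa-1)\,w}{u+\kappa\ell}. \tag{9}$$

**Attainment.** Let $(X,Y)$ equal $(\kappa,u)$ with probability $t=\ell/(u+\ell)$, and $(1,-\ell)$ otherwise. Then $\mathbb EY=0$ and $\mathbb EY^2=u\ell=w$, so this law is admissible. It attains $B$, because

$$\mathbb E[XY]=\frac{(\kappa-1)w}{u+\ell}=(\kappa-1)\sqrt{wt(1-t)},\qquad \mathbb EX=\frac{u+\kappa\ell}{u+\ell}=1+(\kappa-1)t.$$

Finally, $t=w/(u^2+w)$. The decreasing map $s\mapsto w/(s^2+w)$ sends $\sqrt{\kappa w}$ to $1/(\kappa+1)$ and sends $[w/a,b]$ onto the interval in (2). Thus $t=\widehat t$, and $B$ equals (3). Replacing $Y$ by $-Y$ exchanges $a$ and $b$, which gives the negative direction and the absolute maximum. $\square$

**Where the choice of $u$ comes from.** A centered law on two points $u$ and $-\ell$ has variance $u\ell$. Among those of variance $w$, the shift in (9) is largest when $u+\kappa w/u$ is smallest, which suggests (4). This only motivates the definition; the proof does not rely on it.

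## 4 EQUALITY AND BUDGET DECISIONS

The inequalities in (7) lose only explicit nonnegative terms. Keeping them determines the worst case.

**Corollary 2** (Unique maximizer). *Suppose $abv(\kappa-1)>0$. The two-point law in the proof of Theorem 1 is the only admissible law with $\mathbb E[XY]/\mathbb EX=B_+(a,b,v;\kappa)$.*

The squares in (6) force $(X,Y)$ onto the two atoms. Appendix A gives the details.

**Recovering the budget test.** In the nondegenerate case, substituting the three possible values of $u$ into (9) gives

$$B_+=\begin{cases}(\kappa-1)bw/(b^2+\kappa w), & b^2<\kappa w\quad(u=b),\\[2pt] (\kappa-1)aw/(w+\kappa a^2), & w>\kappa a^2\quad(u=w/a),\\[2pt] (\kappa-1)\sqrt w/(2\sqrt\kappa), & \text{otherwise}\quad(u=\sqrt{\kappa w}).\end{cases}$$

This is the form that Anonymous (2027, Equation 12) uses for certification. For rational inputs, comparing $B_+$ with a rational budget $r\ge0$ needs only rational arithmetic, after squaring in the last case.

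**A worked instance.** Take that paper's example $(a,b,v,\kappa)=(1,25,16,9)$. Clipping $12$ to $[16,25]$ gives $u=16$, $\ell=1$, and $c=9$. Inequality (8) reads

$$9(X-1)(16-Y)+16(9-X)(Y+1)\ \ge\ \tfrac{72}{17}(16-Y)(Y+1).$$

Its expectation gives $128\,\mathbb EX-25\,\mathbb E[XY]\ge0$, which is the sharp bound $128/25$.

## 5 COMPARISON WITH EARLIER ARGUMENTS

**The event argument.** The proof of Anonymous (2027, Appendix H.1) and ours share the bound $\mathbb EY^2\le ab$ and the attaining law. Between these, the earlier proof takes four steps:

1. It reduces $X$ to the values $1$ and $\kappa$, with the larger value taken on an event $A$ of mass $t$.
2. It proves $\mathbb E[Y1_A]\le\min\{bt,\,a(1-t),\,\sqrt{wt(1-t)}\}$, using Cauchy–Schwarz for the last term.
3. It locates and orders the points where the smallest term changes.
4. It analyzes the resulting ratio on three intervals, differentiating on the middle one.

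We replace all four by (5)–(8) and one expectation. The weights $X-1$ and $\kappa-X$ handle every multiplier directly, and the constant $c$ absorbs the distinction between regimes.

**The covariance route.** The covariance bounds of Hössjer & Sjölander (2021, Theorem 2), combined with the Bhatia–Davis inequality for $X$, can replace steps 1 and 2. Steps 3 and 4 remain. Marinelli (2023) proves Scarf's bound by a similar optimization over a mass, clipped on one side.

**The stop-loss route.** For a fixed centered law of $Y$, every admissible multiplier gives a shift of at most $z$ exactly when $(\kappa-1)\mathbb E(Y-z)_+\le z$. The theorem can therefore also be derived from the stop-loss bound of De Vylder & Goovaerts (1982). A self-contained proof along these lines must establish that three-case bound, pass from a prescribed variance to a variance bound, solve for $z$ in each case, and determine which solution applies.

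Our proof belongs to the same family: eliminating $X$ from (8) yields a quadratic majorant of $(y-B)_+$. The saving is that we need only one majorant, given by one formula and verified by (5) and (6). No general stop-loss bound or equation for $z$ is required.

## 6 DISCUSSION AND CONCLUSION

The joint envelope follows from the fact that a concave parabola lies below its tangents. The variance bound makes the mean of the parabola nonnegative. When a range bound is active, the corresponding tangent may be made steeper, because no value lies beyond its root. These two observations account for all three regimes.

**Scope and limitations.** We reprove the scalar envelope, and do not address the total-variation results, numerical enclosures, or experiments of Anonymous (2027). Sharpness refers to the class (1); a fixed cache can have a smaller worst case. The event argument also finds the optimum for each prescribed event mass, which the theorem does not require and our proof does not supply.

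## AI USE STATEMENT

This paper, including its proofs, was produced by a language model. The proofs have not been checked by a proof assistant, and no claim depends on a numerical computation.

## A EXACT SLACK AND UNIQUENESS

*Proof of Corollary 2.* Keeping the terms discarded in passing from (6) to (9) gives, for every admissible law,

$$\begin{aligned}(u+\kappa\ell)\big(B\,\mathbb EX-\mathbb E[XY]\big)={}&(\kappa\ell-c)\,\mathbb E[(X-1)(u-Y)]+(u-c)\,\mathbb E[(\kappa-X)(Y+\ell)]\\&+\frac{c}{u+\ell}\Big(\mathbb E[(X-1)(u-Y)^2]+\mathbb E[(\kappa-X)(Y+\ell)^2]+(\kappa-1)(w-\mathbb EY^2)\Big).\end{aligned}$$

The first two terms on the right are nonnegative by (5), and the other three are nonnegative by (1) and $\mathbb EY^2\le w$. At a maximizer all five vanish. Since $c>0$, almost surely

$$(X-1)(u-Y)^2=0\qquad\text{and}\qquad(\kappa-X)(Y+\ell)^2=0.$$

Where $X>1$, the first equation gives $Y=u$, and the second then gives $X=\kappa$ because $u+\ell>0$. Where $X=1$, the second gives $Y=-\ell$ because $\kappa>1$. The law is thus supported on $(\kappa,u)$ and $(1,-\ell)$, and $\mathbb EY=0$ forces the first point to have mass $\ell/(u+\ell)$. $\square$
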